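\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,times}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cH}{\mathcal H}\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}\newcommand{\cG}{\mathcal G}
\newcommand{\NN}{\mathbb N}\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}[section]

\title{Sharp Conditions and an Exponent-Free Rule for Asympirical Smoothing
Parameters Selection in Smoothing Spline ANOVA Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asympirical method of Sun, Zhong and Ma tunes a smoothing spline on a
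subsample of size $b$ and rescales the result by a prescribed power of $n/b$.
Their main theorem asserts that the rescaled parameter is asymptotic to the
risk-optimal one. We show that the stated assumption does not suffice, and we
give a necessary and sufficient condition. For orthogonal components it applies
to each of several jointly selected parameters, including those whose share of
the risk vanishes. We then remove the need to know the power. Three subsamples
of size at most $n^c$, for any $c>0$, recover the optimal parameters, and no rule
can do so from $n^{o(1)}$ observations. For orthogonal tensor product cubic
splines this works for every smooth regression function, and the only possible
powers are $2/3$, $1/2$ and $4/9$. For the usual tensor product cubic spline with
dependent predictors, the power is $2/3$ for a generic smooth function, in every
dimension and without a logarithmic factor. The limiting constants are explicit.
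\end{abstract}

\section{Introduction}

Suppose that we observe
\[
y_i=\eta(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $x_i$ are independent with common law $\mu$. The errors are
independent and identically distributed, are independent of the $x_i$, and have
mean zero, variance $\sigma^2>0$ and a finite fourth moment. A smoothing spline
ANOVA model splits $\eta$ into a constant, main effects and interactions, and
estimates it by the minimiser $\eta_{n,\lambda}$ of
\begin{equation}\label{pls}
\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+P_\lambda(g),\qquad
P_\lambda=\sum_{\delta=1}^S\lambda_\delta P_\delta .
\end{equation}
Each roughness penalty $P_\delta$ has its own smoothing parameter
$\lambda_\delta$, often written as $\lambda/\theta_\delta$.

The standard selector is generalized cross-validation (Craven and Wahba, 1979).
Its version for several parameters costs $O(Sn^3)$ operations per iteration (Gu
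and Wahba, 1991). Li (1986) proved asymptotic optimality for one parameter. Later
work includes the distributed score of Xu et al.\ (2019) and the non-asymptotic
bounds of Misiakiewicz and Saeed (2024). These results concern the error at the
sample size on which the score is computed. They do not locate a parameter whose
component contributes a vanishing fraction of that error.

A cheaper approach is to tune on a subsample and rescale, as Hall (1990) and Hall
and Robinson (2009) did for kernel bandwidths. Sun et al.\ (2020) proposed this
for \eqref{pls}. They multiply the subsample value of $\lambda$ by
$(n/b)^{-r/(pr+1)}$ and copy $\theta$, where $r$ describes the kernel and
$p\in[1,2]$ the smoothness of $\eta$. Their Theorem 2, in which $\theta$ is
suppressed and $p$ and $r$ are given, states that the ratio of the result to the
risk-optimal $\lambda$ tends to one. Fang et al.\ (2026) extended the rule to
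density estimation and exponential families and proved upper bounds on the
estimation error. Bay and Yearick (2026) gave a plug-in rule for the number of
knots of a regression spline. Both also take the exponent as an input.

An exact ratio requires exact asymptotics of the risk. For one parameter these go
back to Wahba (1975, 1985). Rice and Rosenblatt (1983) showed that the squared
bias of a univariate cubic spline is of order $\lambda^{5/4}$, $\lambda^{7/4}$ or
$\lambda^2$, according to the behaviour of $\eta$ at the end points. For tensor
products, Lin (2000) found the rates of convergence and Karol' et al.\ (2008) the
eigenvalue asymptotics. We know of no result giving the exact behaviour of the
optimal parameters when interactions are present.

This article strengthens Theorem 2 of Sun et al.\ (2020) in three ways. First,
Theorem~\ref{iff} gives a necessary and sufficient condition for its conclusion.
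The condition holds parameter by parameter when the components are orthogonal,
which is no restriction when $\theta$ is fixed. Second, Theorem~\ref{adapt}
obtains the same conclusion without $p$ and $r$, and determines how large the
subsample must then be. Third, Theorems~\ref{smooth} and~\ref{dep} give the exact
laws for tensor product cubic splines under conditions on ordinary derivatives of
$\eta$. The last of these allows non-orthogonal components and dependent
predictors. All results are asymptotic, and we report no numerical experiments.

\section{Smoothing Spline ANOVA Models}

\subsection{Estimation}

We minimise \eqref{pls} over $\cH=\cN\oplus\cH_1\oplus\dots\oplus\cH_S$. Here
$\cN$ is a finite-dimensional space of bounded measurable functions, and
$\cH_\delta$ is a separable Hilbert space with a bounded measurable reproducing
kernel $R_\delta$. The penalty $P_\delta(g)$ is the squared norm of the component
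$g_\delta$ of $g$ in $\cH_\delta$, and $P=\sum_\delta P_\delta$. Put
$V(g)=\int g^2d\mu$ and $V_n(g)=n^{-1}\sum_ig(x_i)^2$. The same letters with two
arguments denote the associated bilinear forms.

The vector of fitted values is $A(\lambda)Y$, where $Y=(y_1,\dots,y_n)^\top$. Let
$F$ be the projection in $\mathbb R^n$ orthogonal to the evaluations of $\cN$, and
let $K_\delta=F\{R_\delta(x_i,x_j)/n\}_{i,j}F$. By the representer theorem (Gu,
2013, Chapter 3),
\begin{equation}\label{hat}
I-A(\lambda)=F\Big(I+\sum_\delta K_\delta/\lambda_\delta\Big)^{-1}F .
\end{equation}
We allow $\lambda_\delta=\infty$, which deletes the component.

\subsection{Roughness penalties}

Let $k_1,k_2,k_4$ be the scaled Bernoulli polynomials. On $[0,1]$, split the
functions with square integrable second derivative as
$\cG_0\oplus\cG_1\oplus\cG_2$. The first two spaces are spanned by $1$ and
$k_1(x)=x-1/2$, and $\cG_2$ has squared norm $\int(g'')^2$. For
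$\delta\in\{0,1,2\}^d$ put $\cH_\delta=\bigotimes_i\cG_{\delta_i}$ and
$U(\delta)=\{i:\delta_i=2\}$. A model is a family $\mathcal F$ of subsets of
$\{1,\dots,d\}$ that is closed under taking subsets. It contains the $\cH_\delta$
with $\{i:\delta_i\ne0\}\in\mathcal F$. Those with $U(\delta)=\emptyset$ form
$\cN$, and the others are penalized. We use two choices of $\cG_2$.

\begin{example}\label{usual}
The usual choice, which is that of Sun et al.\ (2020, Example 2.1), is
$\cG_2=\{g:\int g=\int g'=0\}$, with kernel $k_2(x)k_2(x')-k_4(|x-x'|)$. The
functions $1$ and $k_1$ have norm one. With interactions, the components are not
orthogonal in $L_2(\mu)$, even for uniform $\mu$.
\end{example}

\begin{example}\label{orth}
The orthogonal choice is $\cG_2=\{g:\int g=\int k_1g=0\}$, with the $L_2$ norm on
$\cG_0$ and $\cG_1$. It gives the same space $\cH$, and the components are
orthogonal for uniform $\mu$.
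\end{example}

\subsection{Generalized cross-validation}

The parameter set $\Lambda$ is either $(0,\infty]^S$ or, for given weights
$\theta_\delta>0$ and a constant $K\ge1$, the cone
\[
\cC_K=\{\lambda\in(0,\infty]^S:\theta_\delta\lambda_\delta\le
K\theta_{\delta'}\lambda_{\delta'}\text{ for all }\delta,\delta'\}.
\]
The case $K=1$ is that of fixed $\theta$. Let $\lambda_{GCV}(n)$ minimise
\[
G(\lambda)=\frac{n^{-1}Y^\top\{I-A(\lambda)\}^2Y}{\{1-n^{-1}\tr A(\lambda)\}^2}
\]
over $\Lambda_n=\Lambda\cap[1/n,\infty]^S$. The lower limit $1/n$ replaces the
conditions that Sun et al.\ (2020) impose on the selected value.

\section{Asympirical Smoothing Parameters Selection}

\subsection{The optimal smoothing parameters}

The risk is $EL(\lambda)=E\{V_n(\eta_{n,\lambda}-\eta)\mid x_1,\dots,x_n\}$, and
$\lambda_{RISK}(n)$ is its minimiser over $\Lambda$. Ties in either minimisation
are broken lexicographically. We show that the minimiser of the risk exists with
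probability tending to one; otherwise all its coordinates are set to infinity.

Let $\mathcal A_\lambda$ map $y\in L_2(\mu)$ to the minimiser of
$V(y-g)+P_\lambda(g)$. It satisfies \eqref{hat} with integral operators on
$L_2(\mu)$ in place of matrices. The population risk is
\[
\cL_n(\lambda)=B(\lambda)+\sigma^2N(\lambda)/n,\qquad
B(\lambda)=V(\eta-\mathcal A_\lambda\eta),\qquad N(\lambda)=\tr\mathcal A_\lambda^2 .
\]
Let $1/\rho_{\delta j}$ be the decreasing positive eigenvalues of $R_\delta$ in
$L_2(\mu)$. Let $\beta_{\delta j}$ be the coefficients of $\eta_\delta$ in the
orthonormal eigenfunctions. The optimal parameters are governed by
\[
D_\delta(\rho)=\#\{j:\rho_{\delta j}\le\rho\},\qquad
W_\delta(\rho)=\sum_{\rho_{\delta j}\le\rho}\rho_{\delta j}^2\beta_{\delta j}^2 .
\]

\subsection{The asympirical algorithms}

Subsamples are drawn uniformly without replacement. The first algorithm is that
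of Sun et al.\ (2020), except that each component may have its own exponent.

\begin{algo}
Given exponents $\alpha_\delta$, compute $\lambda_{GCV}(b)$ on a subsample of size
$b$. Set $\lambda_{ASP,\delta}(n;b)=\lambda_{GCV,\delta}(b)(n/b)^{-\alpha_\delta}$.
\end{algo}

The second algorithm takes no exponent. It fits a power of the sample size and a
power of its logarithm through three points.

\begin{algo}\label{alg2}
Compute $\lambda_{GCV}$ on subsamples of sizes $b$, $\lceil b^{1/2}\rceil$ and
$\lceil b^{1/4}\rceil$. For each $\delta$, let $l_0,l_1,l_2$ be the logarithms of
the three selected values. With $z=\log n/\log b$, set
\[
\log\lambda_{AD,\delta}(n;b)=l_0+4(l_0-2l_1+l_2)(z-1)+(3l_1-l_0-2l_2)\log_2z .
\]
If some $l_i$ is infinite, set $\lambda_{AD,\delta}(n;b)=\infty$.
\end{algo}

\section{Theoretical Analysis}

Limits of random quantities are in probability. Proofs are collected in the
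supplementary material at the end.

\begin{assumption}\label{a1}
We have $\eta\in\cH$, and $V(g)>0$ for all nonzero $g\in\cH$. For some $r>1$,
(i) $\rho_{\delta j}=j^{r+o(1)}$ for each $\delta$, and (ii) for each $\gamma>1/r$
there is a $C_\gamma$ such that
$\sup_xg(x)^2\le C_\gamma t^{-\gamma}\{V(g)+tP(g)\}$ for all $g\in\cH$ and
$0<t\le1$.
\end{assumption}

\begin{assumption}\label{a2}
We have $\Lambda=(0,\infty]^S$. The spaces $\cN,\cH_1,\dots,\cH_S$ are mutually
orthogonal in $L_2(\mu)$, and each $D_\delta$ is regularly varying with index $1/r$.
\end{assumption}

Assumption~\ref{a1}(ii) is an embedding condition of the kind used by Fischer and
Steinwart (2020). When $\theta$ is fixed, the penalized components can be merged,
so that $S=1$. Orthogonality is then free for any $\mu$, because projecting
$\cH_1$ off $\cN$ changes neither $\cH$ nor $P$.

\begin{proposition}\label{transfer}
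Suppose that Assumption~\ref{a1} holds, and that either Assumption~\ref{a2} holds
or $\Lambda=\cC_K$. Fix $\beta<(2r+1)/(2r+2)$ and $C<\infty$. With probability
tending to one, both $\lambda_{GCV}(n)$ and $\lambda_{RISK}(n)$ satisfy
$\cL_n(\lambda)\le\inf_\Lambda\cL_n+n^{-\beta}$, and $|EL-\cL_n|\le n^{-\beta}$ on
$\{\lambda\in\Lambda:\cL_n(\lambda)\le C\inf_\Lambda\cL_n\}$.
\end{proposition}

A nonzero orthogonal component contributes at least $n^{-2r/(2r+1)-o(1)}$ to
$\cL_n$, however smooth it is. The error in Proposition~\ref{transfer} is smaller
than this, so every such component can be resolved.

For $p\in[1,2]$ write $\alpha=r/(pr+1)$. We say that $\eta_\delta$ has \emph{tail}
$(p,q)$ if, for some $c\in(0,\infty)$,
\begin{equation}\label{tail}
W_\delta(\rho)/D_\delta(\rho)\sim c\,\rho^{2-1/\alpha}(\log\rho)^q,\qquad\rho\to\infty .
\end{equation}

\begin{theorem}\label{iff}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Fix $\delta$ with
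$\eta_\delta\ne0$ and $p\in[1,2]$, and take $\alpha_\delta=\alpha$. Whatever the
other components are, the following statements are equivalent.

(a) For every sequence $b\to\infty$ with $b\le n$,
$\lambda_{ASP,\delta}(n;b)/\lambda_{RISK,\delta}(n)\to1$.

(b) The sequence $n^\alpha\lambda_{RISK,\delta}(n)$ tends to a constant in $(0,\infty)$.

(c) The component $\eta_\delta$ has tail $(p,0)$.
\end{theorem}

\begin{remark}
Theorem 2 of Sun et al.\ (2020) asserts (a) under an upper bound on a spectral
sum. Its population form is $\sum_j\rho_{\delta j}^p\beta_{\delta j}^2<\infty$.
For $p<2$ this gives $W_\delta(\rho)=o(\rho^{2-p})$, which contradicts (c) whenever
$D_\delta(\rho)/\rho^{1/r}$ is bounded away from zero. For $p=2$ it gives (c)
exactly when $D_\delta(\rho)/\rho^{1/r}$ has a finite positive limit.

For a counterexample to the theorem as printed, take the univariate cubic spline,
a uniform design and $\eta(x)=x^2$. Their Assumption 1 holds with $p=1$, because
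the sum in it is the penalty of the smoothest interpolant and is at most $P(\eta)$.
By Theorem~\ref{dep} below, $\lambda_{GCV}(b)\sim Cb^{-2/3}$, so their conditions
on $\lambda_{GCV}(b)$ also hold. Their exponent is $4/5$, and so
$\lambda_{ASP}/\lambda_{RISK}\sim(b/n)^{2/15}$. This tends to zero whenever
$b=o(n)$.
\end{remark}

The next theorem allows an unknown exponent and an unknown logarithmic factor,
both of which may vary between components.

\begin{theorem}\label{adapt}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, and let $b=b_n\le n$.

(i) If $\liminf\log b/\log n>0$, then
$\lambda_{AD,\delta}(n;b)/\lambda_{RISK,\delta}(n)\to1$ for every $\delta$ such that
$\eta_\delta$ has tail $(p,q)$ for some $p\in[1,2]$ and $q\in\mathbb R$.

(ii) Let $\liminf\log b/\log n=0$ and let the errors be Gaussian. Let
$\tilde\lambda_n$ be any selector that sees only a subsample of size $b$; it may
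know $n$, $\mu$ and $\sigma$. For each $\delta$ there is an $\eta\in\cH_\delta$,
with tail $(p,0)$ for some $p\in(1,2)$, for which
$\tilde\lambda_n/\lambda_{RISK,\delta}(n)$ does not tend to one.
\end{theorem}

\begin{corollary}\label{risk}
In Theorem~\ref{adapt}(i), if every component has a tail, then
$EL\{\lambda_{AD}(n;b)\}/EL\{\lambda_{RISK}(n)\}\to1$.
\end{corollary}

\section{Tensor Product Cubic Splines}

Call $\eta\in\cH$ \emph{smooth} if its mixed derivatives of order up to four in
each variable are continuous on $[0,1]^d$. Write $x_U$ for the coordinates in $U$,
and $\partial_U$ and $\partial_U^2$ for differentiation once and twice in each of
them.

\subsection{Orthogonal components}

In Example~\ref{orth} with $U=U(\delta)$, the derivative $\partial_U^2\eta_\delta$
is a function $g_\delta$ on $[0,1]^U$ times a normalized polynomial in the other
variables. A face of $[0,1]^U$ is a set $\{x_I=c\}$ with $I\subseteq U$ and
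$c\in\{0,1\}^I$.

\begin{theorem}\label{smooth}
In Example~\ref{orth} with uniform $\mu$ and $\Lambda=(0,\infty]^S$,
Assumptions~\ref{a1} and~\ref{a2} hold with $r=4$. Let $\eta$ be smooth and
$\eta_\delta\ne0$. Define $p$ and $l$ as follows.

(i) If $g_\delta$ is not identically zero on the boundary, then $p=5/4$, and $l$ is
the largest $|I|$ such that $g_\delta\not\equiv0$ on some face $\{x_I=c\}$.

(ii) If $g_\delta$ vanishes on the boundary but its gradient does not, then
$p=7/4$, and $l$ is the largest $|I|$ such that $\partial_Ig_\delta\not\equiv0$ on
some face $\{x_I=c\}$.

(iii) Otherwise $p=2$ and $l=1$.

Then $\eta_\delta$ has tail $(p,l-|U|)$. For some $C_\delta\in(0,\infty)$,
\[
\lambda_{RISK,\delta}(n)\sim C_\delta\{(\log n)^{|U|-l}/n\}^{\alpha},\qquad
\alpha=2/3,\ 1/2,\ 4/9\ \text{ respectively}.
\]
\end{theorem}

Thus, for every smooth $\eta$, Algorithm~\ref{alg2} with $b=\lceil n^c\rceil$ and
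any $c\in(0,1]$ recovers the optimal parameter of every nonzero component.
Different components can fall under different cases, so copying $\theta$ from the
subsample fails in general. For $|U|=1$ the three exponents correspond to the
three bias orders of Rice and Rosenblatt (1983).

\subsection{Dependent predictors}

In Example~\ref{usual}, let $\mu$ have a continuous positive density $f$ on
$[0,1]^d$, with marginals $f_U$. Let $m\ge1$ be the largest size of a set in
$\mathcal F$, and let $\mathcal T$ be the family of sets of that size. Each
$U\in\mathcal T$ equals $U(\delta)$ for exactly one component, which we call a top
component and index by $U$. The derivative $\partial_U^2\eta$ depends on $x_U$
only. Put
\[
a_U=\frac{4^m}3\sum_{c\in\{0,1\}^U}\frac{\{\partial_U^2\eta(c)\}^2}{f_U(c)^{1/4}},
\qquad v_U=\sigma^2\int f_U^{1/4},\qquad
\Psi(t)=\sum_{U\in\mathcal T}\big(a_Ut_U^{5/4}+v_Ut_U^{-1/4}\big).
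\]

\begin{theorem}\label{dep}
In this setting let $\Lambda=\cC_K$, and let $\eta$ be smooth with $a_U>0$ for at
least one $U\in\mathcal T$. All minimisers of $\Psi$ over $\cC_K$ have the same top
coordinates $C_U\in(0,\infty)$, and
\[
n^{2/3}\lambda_{RISK,U}(n)\to C_U,\qquad n^{2/3}\lambda_{GCV,U}(n)\to C_U,
\qquad U\in\mathcal T .
\]
If all $\alpha_\delta=2/3$, then for every $b\to\infty$ with $b\le n$,
\[
\frac{\lambda_{ASP,U}(n;b)}{\lambda_{RISK,U}(n)}\to1\quad(U\in\mathcal T),\qquad
\frac{EL\{\lambda_{ASP}(n;b)\}}{EL\{\lambda_{RISK}(n)\}}\to1 .
\]
If all $a_U>0$ and $K$ is large enough, then $C_U=\{v_U/(5a_U)\}^{2/3}$.
\end{theorem}

The hypothesis asks only that one mixed derivative be nonzero at one corner. Bias
and variance then carry the same factor $(\log n)^{m-1}$, which cancels in the
minimiser. The values $3/4$ and $3/7$ used in the computations of Sun et al.\
(2020) should therefore be replaced by $2/3$ in large samples.

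\begin{remark}
Theorem~\ref{dep} covers every parameter when $\theta$ is fixed or the model is
additive. When $K>1$ and $m>1$ it gives efficiency in risk, but we do not prove
ratio consistency for the components below the top order.
\end{remark}

\section*{Supplementary Material}

\subsection*{S1. Proof of Proposition~\ref{transfer}}

By \eqref{hat} and its population version, $EL$, $G$ and $\cL_n$ are continuous in
$\tau=(1/\lambda_\delta)_\delta\in[0,\infty)^S$. It is therefore enough to prove
uniform bounds for finite $\lambda$. Put
\[
t_n=n^{-r/(r+1)},\quad t=\min(t_n,\lambda_1,\dots,\lambda_S),\quad
\kappa=t^{-1/r},\quad M=\cL_n(\lambda)+t_n .
\]
Write $X\prec X'$ if, for every $\xi>0$, with probability tending to one
$|X|\le n^\xi X'$ uniformly over $\Lambda_n$. Note that $\kappa\le n^{1/r}$ on
$\Lambda_n$.

\medskip\noindent\emph{Step 1: the design.}
We use Lemma 1 of Oliveira (2010). It states that, for independent identically
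distributed vectors $e_i$ in a separable Hilbert space with $\|e_i\|^2\le L$ and
$\|E(e_1\otimes e_1)\|\le1$,
\[
\Pr\Big\{\Big\|n^{-1}\sum_ie_i\otimes e_i-E(e_1\otimes e_1)\Big\|\ge s\Big\}
\le(2n)^2\exp\{-ns^2/(16L+8Ls)\}.
\]
The expected squared Hilbert--Schmidt norm of the same operator is at most $L^2/n$.
Let $e_i$ represent evaluation at $x_i$ in the norm $\|g\|_t^2=V(g)+tP(g)$. Then
$L\prec\kappa$ by Assumption~\ref{a1}(ii), and the operator, say $E_t$, represents
$V_n-V$. A union bound over the $O(\log n)$ dyadic values of $t$ gives
\begin{equation}\label{design}
\Delta:=\|E_t\|\prec(\kappa/n)^{1/2},\qquad \|E_t\|_{HS}\prec\kappa n^{-1/2}.
\end{equation}
In particular we may assume $\Delta\le1/2$.

Give $\cH$ the inner product $Q=V+P_\lambda$, and let $\mathsf V$ and $\mathsf E$
represent $V$ and $V_n-V$. Since $Q(g)\ge\|g\|_t^2$, the operator $\mathsf E$ also
obeys \eqref{design}, and $\tr\mathsf V$ and $\tr(\mathsf V+\mathsf E)$ are at most
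$L$. We have $N=\tr\mathsf V^2$. The nonzero eigenvalues of $A$ are those of
\[
(I+\mathsf E)^{-1}(\mathsf V+\mathsf E)
=\mathsf V+(I+\mathsf E)^{-1}\mathsf E(I-\mathsf V),
\]
and the last term has Hilbert--Schmidt norm at most $2\|\mathsf E\|_{HS}$. Hence
\begin{equation}\label{traces}
N\prec\kappa,\qquad\tr A\prec\kappa,\qquad\tr A^2-N\prec\kappa^{3/2}n^{-1/2}.
\end{equation}
These bounds hold on all of $[1/n,\infty]^S$.

If $t=\lambda_\delta$, then $V\ge Q/2$ on the span of the eigenfunctions of
$R_\delta$ with $\rho_{\delta j}\le1/t$. The min-max principle gives
$N\ge D_\delta(1/t)/4=\kappa^{1+o(1)}$. If $t=t_n$, then $\kappa/n=t_n$. In both
cases $\kappa/n\prec M$.

Let $u=\eta-\mathcal A_\lambda\eta$, and let $u_n$ be $\eta$ minus the fit to
noiseless data. For all $g\in\cH$,
\begin{equation}\label{normal}
Q(u,g)=P_\lambda(\eta,g)=(V_n+P_\lambda)(u_n,g).
\end{equation}
Taking $g=u$ gives $B\le P_\lambda(\eta)$ and $P_\lambda(u)\le P_\lambda(\eta)$, so
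$P(u)$ is bounded on $\cC_K$. Under Assumption~\ref{a2}, $\mathcal A_\lambda$
shrinks each eigen-coefficient, so $P(u)\le P(\eta)$. In either case
$\|u\|_t^2=O(M)$.

By \eqref{normal}, $(V_n+P_\lambda)(u_n-u,g)=(V-V_n)(u,g)$. Taking $g=u_n-u$ gives
$\|u_n-u\|_t\le2\Delta\|u\|_t$, and therefore $V_n(u_n)-B=O(\Delta M)$. Since
$EL=V_n(u_n)+\sigma^2\tr A^2/n$, we obtain
\begin{equation}\label{elpop}
EL-\cL_n\prec(\kappa/n)^{1/2}M .
\end{equation}

\medskip\noindent\emph{Step 2: the errors.}
Condition on the design, and identify $\eta$ with its vector of values. For a
symmetric matrix $H$ put
\[
Z[H]=n^{-1}\{2\eta^\top H\epsilon+\epsilon^\top(H-I)\epsilon-\sigma^2\tr(H-I)\}.
\]
It has mean zero and variance at most $Cn^{-2}(\|H\eta\|^2+\|H-I\|_{HS}^2)$. For
$Z=Z[(I-A)^2]$ the variance is therefore $O(EL/n)$.

To obtain uniformity we approximate all the matrices $(I-A)^2$ from a space of
small dimension, a device familiar from reduced basis methods (Maday et al., 2002).
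Choose a constant $c_0$ with $c_0\sum_\delta\|K_\delta\|\le1/2$ for all designs.
Cover $[0,n]$ by $[0,c_0]$ and the intervals $[2^ic_0,2^{i+1}c_0]$. This covers the
range of $\tau$ by $O(\log^Sn)$ boxes. On a box with upper corner $\tau^0$,
\[
0\le\sum_\delta(\tau^0_\delta-\tau_\delta)K_\delta
\le\tfrac12\Big(I+\sum_\delta\tau_\delta^0K_\delta\Big).
\]
So the Neumann series of \eqref{hat} about $\tau^0$, truncated at degree
$\lceil4\log_2n\rceil$, has error at most $n^{-4}$. Hence every $(I-A)^2$ is within
$3n^{-4}$, in operator norm, of a space of symmetric matrices that has dimension
$O(\log^{2S}n)$ and depends only on the design.

As $H$ ranges over this space, the variables $Z[H]$ span a space of dimension
$O(\log^{2S}n)$. Let $\zeta_1,\zeta_2,\dots$ be an orthonormal basis of it. Then
$Z[H]^2\le\operatorname{var}(Z[H])\sum_i\zeta_i^2$ for all such $H$ at once, and
$E\sum_i\zeta_i^2=O(\log^{2S}n)$. The approximation changes $Z$ by
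$O\{n^{-4}(1+\hat\sigma^2)\}$, where $\hat\sigma^2=\epsilon^\top\epsilon/n$, and its
standard deviation by $O(n^{-4})$. Thus $Z\prec(M/n)^{1/2}$.

\medskip\noindent\emph{Step 3: conclusion.}
With $a=\tr A/n$, expanding the residual sum of squares gives
\[
(1-a)^2(G-\hat\sigma^2)=EL+Z+2a(\hat\sigma^2-\sigma^2)-a^2\hat\sigma^2 .
\]
We have $a\prec\kappa/n\prec M$ and $\hat\sigma^2-\sigma^2\prec n^{-1/2}$. So both
$G-\hat\sigma^2$ and $EL$ equal $\cL_n$ up to an error
\[
\mathrm{err}\prec(\kappa/n)^{1/2}M+(M/n)^{1/2}.
\]
Since $r>1$ and $M\ge t_n$, we have $|\mathrm{err}|\le M/2$ on $\Lambda_n$ with
probability tending to one. At a point of $\Lambda_n$ whose coordinates are all of
order $t_n$, we have $M\prec t_n$, by \eqref{traces} and $B\le P_\lambda(\eta)$. It
follows that $M\prec t_n$ at the minimisers of $G$, $EL$ and $\cL_n$ over
$\Lambda_n$. Wherever $M\prec t_n$,
\[
\mathrm{err}\prec t_n^{3/2}+(t_n/n)^{1/2}\le2n^{-(2r+1)/(2r+2)}.
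\]
This proves the proposition with $\Lambda_n$ in place of $\Lambda$.

Finally suppose that $\lambda_\delta<1/n$. By \eqref{hat}, $N$ and $\tr A^2$ are at
least their values at the point with $\lambda_\delta=1/n$ and all other coordinates
infinite. By Step 1 these values are $n^{1/r+o(1)}$. So $\cL_n$ and $EL$ exceed
$n^{1/r-1-o(1)}$, which is larger than $t_n$ by a power of $n$. Such points play no
role. \hfill$\Box$

\subsection*{S2. Proof of Theorem~\ref{iff}}

We use Karamata's theorem for Stieltjes transforms (Bingham et al., 1987, Theorem
1.7.4). Let $W$ be the distribution function of a measure on $[0,\infty)$, and let
$0\le a<2$. Then $W$ is regularly varying with index $a$ if and only if the left
side below is, and in that case
\begin{equation}\label{kar}
\int\frac{dW(\rho)}{(1+\rho/x)^2}\sim\Gamma_aW(x)\quad(x\to\infty),\qquad
\Gamma_a=\Gamma(1+a)\Gamma(2-a).
\end{equation}

Under Assumption~\ref{a2},
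$\cL_n=\sigma^2\dim(\cN)/n+\sum_\delta\cL_{n\delta}(\lambda_\delta)$, where
$\cL_{n\delta}=B_\delta+v_\delta/n$ and
\[
B_\delta(s)=s^2\int\frac{dW_\delta(\rho)}{(1+s\rho)^2},\qquad
v_\delta(s)=\sigma^2\int\frac{dD_\delta(\rho)}{(1+s\rho)^2}
\sim\sigma^2\Gamma_{1/r}D_\delta(1/s)\quad(s\to0).
\]
The function $B_\delta$ increases and $v_\delta$ decreases. If $\eta_\delta\ne0$,
then $B_\delta(s)$ is at least a positive multiple of $\min(s^2,1)$, so
$\inf\cL_{n\delta}\ge n^{-2r/(2r+1)-o(1)}$. Fix $\beta$ strictly between
$2r/(2r+1)$ and $(2r+1)/(2r+2)$. Since $\Lambda$ is a product,
Proposition~\ref{transfer} shows that, with probability tending to one, both
$s=\lambda_{GCV,\delta}(n)$ and $s=\lambda_{RISK,\delta}(n)$ satisfy
\begin{equation}\label{near}
\cL_{n\delta}(s)\le\inf\cL_{n\delta}+n^{-\beta}=\{1+o(1)\}\inf\cL_{n\delta}.
\end{equation}

\begin{lemma}\label{law}
If \eqref{tail} holds, then $\lambda_{GCV,\delta}(n)$ and $\lambda_{RISK,\delta}(n)$
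are both asymptotic to
\[
C\{n(\log n)^q\}^{-\alpha},\qquad
C=\{\sigma^2\Gamma_{1/r}/(c\,p\,r\,\alpha^q\,\Gamma_{2-p})\}^\alpha .
\]
\end{lemma}

\noindent\emph{Proof.}
Since $1/\alpha=p+1/r$, the function $W_\delta$ is regularly varying with index
$2-p$. By \eqref{kar}, $B_\delta(s)\sim\Gamma_{2-p}s^2W_\delta(1/s)$. The displayed
sequence $s_n$ therefore satisfies $v_\delta(s_n)/n\sim prB_\delta(s_n)$, and
\[
\cL_{n\delta}(xs_n)/B_\delta(s_n)\to x^p+prx^{-1/r}
\]
locally uniformly in $x\in(0,\infty)$. The limit has its only minimum at $x=1$. By
monotonicity, the infimum of the ratio outside $[1/J,J]$ has lower limit at least
$\min(J^p,prJ^{1/r})$. Now apply \eqref{near}. \hfill$\Box$

\medskip
Lemma~\ref{law} shows that (c) implies (a).

Assume (a). By exchangeability we may take the subsample to be the first $b$ terms
of one infinite sequence of observations. Put
$X_n=\log\{n^\alpha\lambda_{RISK,\delta}(n)\}$ and
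$X_b'=\log\{b^\alpha\lambda_{GCV,\delta}(b)\}$. By \eqref{near} these are finite with
probability tending to one; set them to zero otherwise. Let $\varrho$ be a metric for
convergence in probability. Then $\sup_{n\ge b}\varrho(X_b',X_n)\to0$ as
$b\to\infty$, since otherwise some sequence $b_n$ would violate (a). So $X_n$ is
Cauchy and has a finite limit. Each $X_n$ is symmetric in the first $n$
observations, so the limit is constant by the Hewitt--Savage law. This is (b).

Assume (b). Since (b) and \eqref{near} hold together with positive probability,
there are nonrandom $s_n\sim Cn^{-\alpha}$ that satisfy \eqref{near} for all large
$n$. Write $B_n=B_\delta(s_n)$ and $v_n=v_\delta(s_n)$. The sequence $v_n$ is
regularly varying with index $a=\alpha/r\in[1/(2r+1),1)$, so $n^{-\beta}=o(v_n/n)$.
Applying \eqref{near} at $n'$ and at $n$ gives
\[
(v_{n'}-v_n)/n'-n'^{-\beta}\le B_n-B_{n'}\le(v_{n'}-v_n)/n+n^{-\beta}.
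\]
Fix $x>1$, and sum over consecutive terms of the sequence $\lceil nx^i\rceil$,
$i\ge0$. We have $B_n\to0$, and Potter's bounds justify taking limits term by term.
Hence all limit points of $nB_n/v_n$ lie between $L_x/x$ and $L_x$, where
$L_x=(x^a-1)/(1-x^{a-1})$. Letting $x\downarrow1$ gives $nB_n/v_n\to a/(1-a)$.

Since $s_{n+1}/s_n\to1$ and $B_\delta$ is monotone, $B_\delta(s)$ is asymptotic to a
positive multiple of $s^{1/\alpha}D_\delta(1/s)$ as $s\to0$. So $s^{-2}B_\delta(s)$
is regularly varying in $1/s$ with index $2-p$. The converse half of \eqref{kar} now
gives (c). \hfill$\Box$

\subsection*{S3. Proofs of Theorem~\ref{adapt} and Corollary~\ref{risk}}

\emph{Part (i).} Let $\ell(z)=\log C-\alpha z\log b-\alpha q\log(z\log b)$. By
Lemma~\ref{law}, $l_i=\ell(2^{-i})+o_p(1)$ for $i=0,1,2$, and
$\log\lambda_{RISK,\delta}(n)=\ell(z)+o_p(1)$ at $z=\log n/\log b$. The formula in
Algorithm~\ref{alg2} is exact for linear combinations of $1$, $z$ and $\log z$. Its
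coefficients are bounded because $z$ is. This proves (i).

For $x\ge1$, the ratio $\cL_{n\delta}(xs)/\cL_{n\delta}(s)$ lies between $x^{-2}$ and
$x^2$. So $\cL_n(\lambda_{AD})/\inf\cL_n\to1$ when every component has a tail. Since
$n^{-\beta}=o(\inf\cL_n)$, the corollary follows from Proposition~\ref{transfer}.

\medskip\noindent\emph{Part (ii).} Drop the index $\delta$, write
$\alpha(p)=r/(pr+1)$, and for $1<p<2$ put $\beta_j(p)=\rho_j^{-(p+1/r)/2}$. Any
coefficients asymptotic to $\beta_j(p)$ define a function in $\cH_\delta$. By partial
summation it has tail $(p,0)$ with $c=1/\{r(2-p)\}$. The constant $C(p)$ of
Lemma~\ref{law} is continuous in $p$. Suppose that $\tilde\lambda_n$ is ratio
consistent for all these functions.

Start with $p_1=5/4$, $T_0=0$ and $n_0=e^4$. At stage $k$, let $\eta^k$ have
coefficients $\beta_j(p_i)$ for $T_{i-1}<\rho_j\le T_i$, $i<k$, and $\beta_j(p_k)$ for
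$\rho_j>T_{k-1}$. Choose $n_k\ge n_{k-1}^2$ with the following two properties. First,
$T_k=(k+b_{n_k}+T_{k-1})^2$ satisfies $\log T_k\le k^{-1}\log n_k$. Second, under
$\eta^k$, with probability at least $1-1/k$,
\begin{equation}\label{glue}
|\log\tilde\lambda_{n_k}-\log C(p_k)+\alpha(p_k)\log n_k|\le1/k .
\end{equation}
This is possible because $\liminf\log b_n/\log n=0$. Put $p_{k+1}=p_k+1/\log n_k$.
Then $p_k\uparrow p\le3/2$ and $1\le(p-p_k)\log n_k\le2$.

Let $\eta$ have coefficients $\beta_j(p_k)$ for $T_{k-1}<\rho_j\le T_k$, for every
$k\ge1$. On the $k$th block, $k\ge2$, we have $1\le\beta_j(p_k)/\beta_j(p)\le e^{1/k}$.
So $\eta$ has tail $(p,0)$ with constant $C(p)$. Moreover
\[
V(\eta-\eta^k)\le\sum_{\rho_j>T_k}\beta_j(5/4)^2=O(1/T_k).
\]
The Kullback--Leibler divergence between the two laws of the subsample is
$b_{n_k}V(\eta-\eta^k)/(2\sigma^2)$, which tends to zero. Hence \eqref{glue} also holds
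under $\eta$ with probability tending to one. Consistency under $\eta$ then forces
$\{\alpha(p_k)-\alpha(p)\}\log n_k\to0$. This is impossible, because
$\alpha'(p)=-\alpha(p)^2$ and $(p-p_k)\log n_k\ge1$. \hfill$\Box$

\subsection*{S4. Proof of Theorem~\ref{smooth}}

We use the classical modes of a free beam. Let $\omega_j\sim\pi j$, $j\ge1$, be the
positive roots of $\cos\omega\cosh\omega=1$, and put
\[
\phi_j(x)=\cosh\omega_jx+\cos\omega_jx-\varsigma_j(\sinh\omega_jx+\sin\omega_jx),\qquad
\varsigma_j=\frac{\cosh\omega_j-\cos\omega_j}{\sinh\omega_j-\sin\omega_j}\to1 .
\]
Together with $\phi_{-1}=1$ and $\phi_0=12^{1/2}k_1$, these form a uniformly bounded
orthonormal basis of $L_2[0,1]$. For $j\ge1$ we have
$\phi_j(1-x)=(-1)^{j+1}\phi_j(x)$, and the functions $\phi_j''/\omega_j^2$ also form an
orthonormal basis. Two integrations by parts give
$\int g\phi_j''=(\mathsf A+\mathsf B+\mathsf C)g$, where
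\begin{equation}\label{parts}
\begin{gathered}
\mathsf Ag=g(1)\phi_j'(1)-g(0)\phi_j'(0)=2\varsigma_j\omega_j\{g(0)-(-1)^jg(1)\},\\
\mathsf Bg=2\{g'(0)+(-1)^jg'(1)\},\qquad\mathsf Cg=\textstyle\int g''\phi_j .
\end{gathered}
\end{equation}

Set $\omega_{-1}=\omega_0=1$. For a multi-index $j$ let $\phi_j$ be the tensor product
and $w_j=\prod_i\omega_{j_i}\ge1$. For $h\ge1$,
\begin{equation}\label{count}
\#\{j\in\NN^h:w_j\le z\}\sim\cD_h(z):=\frac{z(\log z)^{h-1}}{\pi^h(h-1)!}.
\end{equation}
This follows from the classical estimate
$\#\{j\in\NN^h:\prod_ij_i\le z\}\sim z(\log z)^{h-1}/(h-1)!$, because the indices with
$\min_ij_i\le J$ are a negligible fraction for each fixed $J$. In the same way,
sequences asymptotic to $\varpi j$ give the count $(\pi/\varpi)^h\cD_h(z)$. In
particular, each parity class of $j$ receives the fraction $2^{-h}$.

In Example~\ref{orth}, the eigenfunctions of $R_\delta$ are the $\phi_j$,
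$j\in\NN^U$, times the fixed polynomial, and $\rho_{\delta j}=w_j^4$. So
$D_\delta(\rho)\sim\cD_{|U|}(\rho^{1/4})$. Assumption~\ref{a1}(ii) follows from the
Cauchy--Schwarz inequality, since the $\phi_j$ are bounded and
$\sum_j(1+tw_j^4)^{-1}=O(t^{-\gamma})$ for $\gamma>1/4$. Thus both assumptions hold.

Write $g=g_\delta$ and $y_j=\rho_{\delta j}\beta_{\delta j}=\int g\,\partial_U^2\phi_j$.
Apply \eqref{parts} in each variable, with subscripts naming the variables on which an
operator acts. In case (iii), $y_j=\mathsf C_Ug$. This sequence is square summable by
Bessel's inequality and is not zero. So $W_\delta$ has a finite positive limit, as
claimed.

In the other cases $y_j=\sum_{I\subseteq U}y_j^I$. In case (i) we take
$y^I=\mathsf A_I(\mathsf B+\mathsf C)_{U\setminus I}g$ and $e=1$. In case (ii) we take
$y^I=\mathsf B_I\mathsf C_{U\setminus I}g$ and $e=0$. Writing $j=(j_I,j')$, we have
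\[
y_j^I=\prod_{i\in I}(\varsigma_{j_i}\omega_{j_i})^e
\sum_{c\in\{0,1\}^I}(-1)^{c\cdot j_I}\gamma_{Ic}(j').
\]
The $\gamma_{Ic}$ are bounded in case (i) and square summable in case (ii). In both
cases
\[
s_I=\sum_{c,j'}\gamma_{Ic}(j')^2w_{j'}^{-2e-1}<\infty .
\]

By the definition of $l$, the terms with $|I|>l$ vanish. For $|I|=l$, let $g_{Ic}$ be
the restriction to the face $\{x_I=c\}$ of $g$ in case (i), and of $\partial_Ig$ in case
(ii). In case (i), $g_{Ic}$ vanishes on the boundary of the face, so $\mathsf A$ gives
zero in the remaining variables. In case (ii) its normal derivatives vanish there as
well, so $\mathsf B$ also gives zero. Hence
$\gamma_{Ic}(j')=\pm2^l\int g_{Ic}\,\partial^2_{U\setminus I}\phi_{j'}$. By completeness,
$s_I>0$ for at least one $I$ with $|I|=l$.

For $I\neq\emptyset$, sum first over $j_I$ with $w_{j_I}\le z/w_{j'}$. Averaging over the
parity classes removes the cross terms in $c$. The inner sum is at most
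$C(z/w_{j'})^{2e+1}(\log z)^{|I|-1}\sum_c\gamma_{Ic}(j')^2$, so dominated convergence
gives
\[
\sum_{w_j\le z}(y_j^I)^2=\Big\{\frac{s_I}{2e+1}+o(1)\Big\}z^{2e}\cD_{|I|}(z).
\]
For $I=\emptyset$ the sum is $o(z^{2e+1})$, again by dominated convergence. So only the
terms with $|I|=l$ matter.

Two such terms $I\ne I'$ are asymptotically orthogonal. To see this, pick
$i\in I\setminus I'$. For fixed $J$, the indices with $j_i\le J$ contribute
$o\{z^{2e}\cD_l(z)\}$ to the sum for $I$. The indices with $j_i>J$ contribute at most
$\vartheta_Jz^{2e}\cD_l(z)$ to the sum for $I'$, where $\vartheta_J\to0$ as $J\to\infty$.
Apply the Cauchy--Schwarz inequality on each part.

Therefore $W_\delta(z^4)$ is asymptotic to a positive multiple of $z^{2e}\cD_l(z)$. This
is the stated tail, and Lemma~\ref{law} completes the proof. \hfill$\Box$

\subsection*{S5. Proof of Theorem~\ref{dep}}

Let $g_j$, $j\in\{-1,0,1,\dots\}^d$, be the Lebesgue coefficients of $g\in\cH$ in the
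basis $\phi_j$. We identify $j\in\NN^U$ with the index whose other entries are $-1$.
Tensor products of equivalent Hilbert norms are equivalent, $\cN$ has finite dimension,
and $f$ is bounded above and below. Hence $V(g)+P(g)\asymp\sum_jw_j^4g_j^2$, and so
\begin{equation}\label{equiv}
V(g)+\ve P(g)\asymp\sum_j(1+\ve w_j^4)g_j^2,\qquad0<\ve\le1 .
\end{equation}
This gives Assumption~\ref{a1}(ii) with $r=4$, as in S4. The kernel of $\cG_2$ has
eigenvalues of order $j^{-4}$, as the next proof shows, so Assumption~\ref{a1}(i) follows
from \eqref{count}.

In the two lemmas below, $\lambda=\ve t$ with $\ve\to0$, and the estimates are uniform
for $t$ in compact subsets of $(0,\infty)^S$. Put
$\Omega_\ve=\Gamma_{1/4}\cD_m(\ve^{-1/4})$.

\begin{lemma}\label{var}
$\sigma^2N(\ve t)\sim\Omega_\ve\sum_{U\in\mathcal T}v_Ut_U^{-1/4}$.
\end{lemma}

\noindent\emph{Proof.}
By monotonicity in each coordinate it suffices to fix $t$. Let $\nu(\rho)$ count the
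eigenvalues at least $1/\rho$ of $R=\sum_\delta R_\delta/t_\delta$ in $L_2(\mu)$.
Projecting off $\cN$ changes $\nu$ by $O(1)$. By \eqref{hat} and \eqref{kar}, it is enough
to show that
\begin{equation}\label{weyl}
\nu(\rho)\sim\cD_m(\rho^{1/4})\sum_{U\in\mathcal T}t_U^{-1/4}\int f_U^{1/4}.
\end{equation}
We follow the classical scheme of freezing the weight and discarding operators of lower
order (Birman and Solomyak, 1980). The eigenvalues are those of $R^{1/2}fR^{1/2}$ in
$L_2(dx)$, so they increase with $f$. We may therefore assume that $f$ is constant on the
cells of a grid of mesh $1/k$.

Call an operator negligible if it has $o\{\cD_m(\rho^{1/4})\}$ singular values above
$1/\rho$. By Ky Fan's inequality, adding a negligible operator does not affect
\eqref{weyl}. By \eqref{count}, a tensor product is negligible if fewer than $m$ of its
factors have singular values $O(j^{-4})$ and all the others have finite rank.

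On $[0,1]$, let $\tilde R(x,x')=-k^{-3}k_4(k|x-x'|)$ when $x$ and $x'$ lie in the same
grid interval, and let it be zero otherwise. On each interval its eigenfunctions are the
sines and cosines of frequency $2\pi kj$, $j\ge1$, with eigenvalues $(2\pi kj)^{-4}$. They
have mean zero on that interval. Both $\tilde R$ and the kernel of $\cG_2$ equal
$|x-x'|^3/12$ plus a piecewise polynomial, so they differ by an operator of finite rank.
We may thus delete the components below the top order and replace each factor in a top
component by $\tilde R$.

The resulting kernel is diagonal in $L_2(\mu)$. Indeed, the products over $i\in U$ of these
sines and cosines are orthogonal for fixed $U$, because $f_U$ is constant on cells. They
are orthogonal for $U\ne U'$, as is seen by integrating first in a variable of
$U\setminus U'$. On a cell where $f_U$ takes the value $f_0$, the eigenvalues are $f_0/t_U$
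times the product of the frequencies to the power $-4$. By \eqref{count} with
$\varpi=\pi k$, this cell contributes asymptotically
$k^{-m}(f_0/t_U)^{1/4}\cD_m(\rho^{1/4})$. Summing over cells and over $U$ gives
\eqref{weyl}. \hfill$\Box$

\begin{lemma}\label{bias}
$B(\ve t)=\Omega_\ve\,\ve^{3/2}\big\{\sum_{U\in\mathcal T}a_Ut_U^{5/4}+o(1)\big\}$.
\end{lemma}

\noindent\emph{Proof.}
Put $\xi_j=\ve^{1/4}w_j$, $\Sigma_0=\ve^{3/2}$ and
$\Sigma_h=\ve^{3/2}\sum_{j\in\NN^h}\min(1,\xi_j^{-2})$ for $h\ge1$. By \eqref{count},
$\Sigma_h\asymp\ve^{3/2}\cD_h(\ve^{-1/4})$ for $h\ge1$. So $\Sigma_h=o(\Sigma_m)$ for
$0\le h<m$.

For $U\in\mathcal T$, $c\in\{0,1\}^U$ and $j\in\NN^U$, let
$z_{cj}=\prod_{i\in U}(2c_i-1)\phi_{j_i}'(c_i)$, so that
$|z_{cj}|=2^mw_j\prod_i\varsigma_{j_i}$. Define
\[
\chi_{Uc}=\sum_{j\in\NN^U}\frac{\lambda_Uz_{cj}}{f_U(c)+\lambda_Uw_j^4}\,\phi_j,\qquad
\tilde u=\sum_{U,c}\partial_U^2\eta(c)\,\chi_{Uc}.
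\]
We show that $\tilde u$ approximates $u=\eta-\mathcal A_\lambda\eta$. By \eqref{count} and
partial summation, $\sum_{w_j\le z}z_{cj}^2\sim4^mz^2\cD_m(z)/3$. Then \eqref{kar} and
$\Gamma_{3/4}=\Gamma_{1/4}$ give
\begin{equation}\label{size}
f_U(c)\int\chi_{Uc}^2\sim\Omega_\ve\,\ve^{3/2}\,\frac{4^m}3\,t_U^{5/4}f_U(c)^{-1/4}
\asymp\Sigma_m .
\end{equation}

\medskip\noindent\emph{Step 1: $\chi_{Uc}$ concentrates at the corner $c$.}
On $[0,1]$ put $\chi_s=-\sum_{j\ge1}s\phi_j'(0)\phi_j/(1+s\omega_j^4)$. The function
$\chi=\chi_s-s\phi_0'(0)\phi_0$ is the solution of
\[
\int\chi g+s\int\chi''g''=-sg'(0)\quad\text{for all }g\text{ with }g''\in L_2 .
\]
Let $\zeta=(4s)^{1/4}$ and $\Phi(x)=e^{-x}(\cos x-\sin x)/2$. Then $\Phi''''=-4\Phi$,
$\Phi''(0)=1$ and $\Phi'''(0)=0$. So $\zeta^2\Phi(x/\zeta)$ satisfies the same equation, up
to multiples of $g(1)$ and $g'(1)$ that are $O(e^{-1/\zeta})$. For $s\le1$ we have
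$|g(1)|^2+|g'(1)|^2\le Cs^{-1}\int\{g^2+s(g'')^2\}$, so the two functions differ by an
exponentially small amount in $L_2$. Also $\int\chi_s^2\le C\sum_j\omega_j^{-6}$ for every
$s$. It follows that
\[
\int x^2\chi_s(x)^2dx\le C\min(s^{7/4},1).
\]

Now fix $i\in U$, and assume by symmetry that $c_i=0$. Expand $\chi_{Uc}$ in the other
$m-1$ variables. The coefficient of $\phi_{j'}$ is $O(w_{j'}^{-3})$ times $\chi_s$, with
$s=\lambda_Uw_{j'}^4/f_U(c)$. Hence
\begin{equation}\label{conc}
\int|x_U-c|^2\chi_{Uc}^2\le C\sum_{j'\in\NN^{m-1}}w_{j'}^{-6}\min(\xi_{j'}^7,1)
\le C\Sigma_{m-1}.
\end{equation}
For any $\vartheta>0$, uniform continuity gives
$\{f(x)-f(c,x_{U^c})\}^2\le\vartheta+C_\vartheta|x_U-c|^2$. By \eqref{size} and \eqref{conc},
the function $\{f-f(c,\cdot)\}\chi_{Uc}$ has squared $L_2$ norm $o(\Sigma_m)$.

For $g\in\cH$ and $j\in\NN^U$, the integral $\int g\phi_j\,dx_U$ does not depend on the
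other variables, because $U$ is maximal in $\mathcal F$. Therefore, uniformly in $g\in\cH$,
\begin{equation}\label{freeze}
V(\chi_{Uc},g)=f_U(c)\int\chi_{Uc}\,g\,dx+o(\Sigma_m^{1/2})\,V(g)^{1/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the residual.}
For a component with $U=U(\delta)$,
\[
P_\delta(g)=\sum_{j\in\NN^U}w_j^4\Big(\sum_{j'}M_{\delta j'}g_{jj'}\Big)^2,\qquad
P_\delta(\eta,g)=\sum_{j\in\NN^U}y_{\delta j}\sum_{j'}M_{\delta j'}g_{jj'} .
\]
Here $j'$ ranges over $\{-1,0,\dots\}^{U^c}$. The number $M_{\delta j'}$ is the product over
$i\notin U$ of $\int\phi_{j_i}$ if $\delta_i=0$, and of $\phi_{j_i}(1)-\phi_{j_i}(0)$ if
$\delta_i=1$. It is bounded. By \eqref{parts}, $|y_{\delta j}|\le Cw_j$. For a top component
the inner sum is just $g_j$, and \eqref{parts} gives
\[
y_{Uj}=\sum_c\partial_U^2\eta(c)z_{cj}+e_{Uj},\qquad|e_{Uj}|\le Cw_j/\min_ij_i .
\]
By \eqref{normal}, \eqref{freeze} and the definition of $\chi_{Uc}$,
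\[
Q(u-\tilde u,g)=o(\Sigma_m^{1/2})V(g)^{1/2}+\sum_{U\in\mathcal T}\lambda_U\sum_je_{Uj}g_j
+\sum_{|U(\delta)|<m}\lambda_\delta\{P_\delta(\eta,g)-P_\delta(\tilde u,g)\}.
\]
We bound the squared dual norm of each remaining functional with respect to $Q$, using
\eqref{equiv}.

For the term in $e_{Uj}$ the bound is
\[
C\ve^{3/2}\sum_{j\in\NN^m}\frac{\xi_j^2}{(1+\xi_j^4)(\min_ij_i)^2}
\le C(J\Sigma_{m-1}+J^{-2}\Sigma_m)
\]
for every $J\ge1$, so it is $o(\Sigma_m)$.

Let $h=|U(\delta)|<m$, and note that $\sum_{j'}w_{j'}^{-2}<\infty$. For
$\lambda_\delta P_\delta(\eta,\cdot)$ the bound is
\[
C\ve^{3/2}\sum_{j\in\NN^h}\sum_{j'}\frac{\xi_j^2}{1+\xi_j^4w_{j'}^4}
\le C\ve^{3/2}\sum_{j\in\NN^h}\sum_{j'}w_{j'}^{-2}\min(1,\xi_j^{-2})\le C\Sigma_h .
\]

For $\lambda_\delta P_\delta(\tilde u,\cdot)$ the bound is $\lambda_\delta P_\delta(\tilde u)$.
We have $|\tilde u_{jj'}|\le C\ve w_jw_{j'}/(1+\xi_j^4w_{j'}^4)$ and
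$1+x^4\ge\max(x^3,x^4)$. So
$\sum_{j'}|\tilde u_{jj'}|\le C\ve w_j\min(\xi_j^{-3},\xi_j^{-4})$, and
\[
\lambda_\delta P_\delta(\tilde u)\le C\ve^3\sum_{j\in\NN^h}w_j^6\min(\xi_j^{-6},\xi_j^{-8})
=C\Sigma_h .
\]
Taking $g=u-\tilde u$, we conclude that $V(u-\tilde u)\le Q(u-\tilde u)=o(\Sigma_m)$.

\medskip\noindent\emph{Step 3: the norm of $\tilde u$.}
Apply \eqref{freeze} with $g=\chi_{U'c'}$. If $U'\ne U$, the Lebesgue integral is zero. If
$U'=U$ and $c'\ne c$, it is $o(\Sigma_m)$ by \eqref{conc} and the Cauchy--Schwarz inequality,
since $|x_U-c|+|x_U-c'|\ge1$. The diagonal terms are given by \eqref{size}. Their weighted
sum is the expression in the lemma. \hfill$\Box$

\medskip
We now prove the theorem. By the two lemmas, locally uniformly in $t$,
\begin{equation}\label{limit}
\cL_n(n^{-2/3}t)\sim n^{-1}\Gamma_{1/4}\cD_m(n^{1/6})\,\Psi(t).
\end{equation}
For finite $\lambda\in\cC_K$ put $\ve=\min_\delta\lambda_\delta$, so that $\lambda/\ve$ lies in
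a compact set. For $\ve$ below some $\ve_0$, the lemmas and the positivity of one $a_U$ give
\[
\cL_n(\lambda)\asymp\{\log(1/\ve)\}^{m-1}(\ve^{5/4}+\ve^{-1/4}/n).
\]
On $[\ve_0,\infty]^S$ the function $B$ is continuous, and it is positive because
$\eta\notin\cN$. So it is bounded away from zero there. Consequently
$\inf\cL_n\asymp n^{-5/6}(\log n)^{m-1}$, and $\cL_n(\lambda)\le2\inf\cL_n$ confines
$n^{2/3}\lambda$ to a compact subset of $(0,\infty)^S$.

The finite points of $\cC_K$ form a convex set in logarithmic coordinates. The function
$\Psi$ is coercive on this set and strictly convex in $(\log t_U)_{U\in\mathcal T}$. So the
$C_U$ exist and are unique. Without the constraint, and with all $a_U>0$, the minimiser is
$t_U=\{v_U/(5a_U)\}^{2/3}$, which is feasible for large $K$.

Apply Proposition~\ref{transfer} with $5/6<\beta<9/10$. For $\hat\lambda$ equal to
$\lambda_{GCV}(n)$ or $\lambda_{RISK}(n)$, it gives $\cL_n(\hat\lambda)/\inf\cL_n\to1$. So
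$n^{2/3}\hat\lambda$ lies in a fixed compact set with probability tending to one, and
$\Psi(n^{2/3}\hat\lambda)\to\min_{\cC_K}\Psi$ by \eqref{limit}. Hence
$n^{2/3}\hat\lambda_U\to C_U$.

Finally, $n^{2/3}\lambda_{ASP}(n;b)=b^{2/3}\lambda_{GCV}(b)$. This vector lies in $\cC_K$, stays
in the same compact set with probability tending to one, and has top coordinates tending to
the $C_U$. That proves the first ratio. By \eqref{limit},
$\cL_n(\lambda_{ASP})/\inf\cL_n\to1$, and Proposition~\ref{transfer} gives the second.
\hfill$\Box$

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Bay, Y. Y. and K. A. Yearick (2026). Solve for the hyperparameter, skip the search:
Kolmogorov-optimal scaling laws for spline regression. arXiv:2606.23575.

Bingham, N. H., C. M. Goldie and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge
University Press.

Birman, M. Sh. and M. Z. Solomyak (1980). \emph{Quantitative Analysis in Sobolev Imbedding
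Theorems and Applications to Spectral Theory}. American Mathematical Society.

Craven, P. and G. Wahba (1979). Smoothing noisy data with spline functions.
\emph{Numer. Math.} 31, 377--403.

Fang, L., H. Lu, Y. Chen, W. Zhong and P. Ma (2026). Knowledge cascade: reverse knowledge
distillation on nonparametric multivariate functional estimation. arXiv:2606.25927.

Fischer, S. and I. Steinwart (2020). Sobolev norm learning rates for regularized
least-squares algorithms. \emph{J. Mach. Learn. Res.} 21(205), 1--38.

Gu, C. (2013). \emph{Smoothing Spline ANOVA Models}, 2nd ed. Springer.

Gu, C. and G. Wahba (1991). Minimizing GCV/GML scores with multiple smoothing parameters via
the Newton method. \emph{SIAM J. Sci. Statist. Comput.} 12, 383--398.

Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing
parameter in nonparametric problems. \emph{J. Multivariate Anal.} 32, 177--203.

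Hall, P. and A. P. Robinson (2009). Reducing variability of crossvalidation for
smoothing-parameter choice. \emph{Biometrika} 96, 175--186.

Karol', A., A. Nazarov and Ya. Nikitin (2008). Small ball probabilities for Gaussian random
fields and tensor products of compact operators. \emph{Trans. Amer. Math. Soc.} 360,
1443--1474.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge
regression with application to spline smoothing. \emph{Ann. Statist.} 14, 1101--1112.

Lin, Y. (2000). Tensor product space ANOVA models. \emph{Ann. Statist.} 28, 734--755.

Maday, Y., A. T. Patera and G. Turinici (2002). A priori convergence theory for reduced-basis
approximations of single-parameter elliptic partial differential equations.
\emph{J. Sci. Comput.} 17, 437--446.

Misiakiewicz, T. and B. Saeed (2024). A non-asymptotic theory of kernel ridge regression:
deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

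Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson.
arXiv:1004.3821.

Rice, J. and M. Rosenblatt (1983). Smoothing splines: regression, derivatives and
deconvolution. \emph{Ann. Statist.} 11, 141--156.

Sun, X., W. Zhong and P. Ma (2020). An asympirical smoothing parameters selection approach
for smoothing spline ANOVA models in large samples. arXiv:2004.10271.

Wahba, G. (1975). Smoothing noisy data with spline functions. \emph{Numer. Math.} 24,
383--393.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the
generalized spline smoothing problem. \emph{Ann. Statist.} 13, 1378--1402.

Xu, G., Z. Shang and G. Cheng (2019). Distributed generalized cross-validation for
divide-and-conquer kernel ridge regression and its asymptotic optimality. arXiv:1612.05907.

\endgroup
\end{document}
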